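\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcounter{example}
\newenvironment{example}{\refstepcounter{example}\par\medskip
\noindent\textit{Example~\theexample.} \rmfamily}{\hfill$\dashv$\par\medskip}

\newcommand{\ac}{\mathrm{ac}}
\newcommand{\ew}{\mathrm{ew}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{{\bf Consistency Tests, Acyclic Covers, and Positive Semirings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pairwise consistency is a correct test for global consistency exactly when the schema is acyclic. This is known for probability distributions, for database relations, and for relations annotated in any positive semiring $K$. It leaves open how well other tests can do on cyclic schemas. We answer this question for two broad classes of tests: systems of linear equations over $K$, with auxiliary unknowns and arbitrary coefficients, and, for probability distributions, semidefinite programs. Fix a schema, and let a database prescribe the permitted supports. We show that, for every database and every positive semiring, the least size of a test of either kind is, up to polylogarithmic factors, the least size of a representation of the join of the database as a union of joins over acyclic extensions of the schema. For semidefinite programs, this holds even if the test guarantees only that a fixed positive fraction of each accepted collection is globally consistent. The constants depend on the schema and on this fraction, but not on the database or the semiring. The main ingredient is a Vorob'ev theorem for sums of squares, which characterizes the families of attribute sets that yield sum-of-squares certificates over all finite domains.
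\end{abstract}

\section{Introduction}

A statistician who is given several marginal tables, a database that stores several projections, and a physicist who has data from several measurement contexts all face the same question: do the pieces come from a single global object? The simplest test is to compare the pieces two at a time. Vorob'ev~\cite{Vor} determined the schemas on which this test is correct for probability distributions, and Beeri, Fagin, Maier, and Yannakakis~\cite{BFMY} did so for relations. Atserias and Kolaitis~\cite{AK20} unified the two results by passing to $K$-relations, whose tuples carry values from a positive semiring $K$. Whatever $K$ is, the pairwise test is correct precisely on the acyclic schemas. They later treated bags and monoids~\cite{AK21,AK23}.

These theorems concern one particular test. On a cyclic schema, there are others. One may enlarge the schema to an acyclic one, introduce unknown $K$-relations on the new hyperedges, and require these to be pairwise consistent. One may also split the data into parts and use a different acyclic schema for each part, as the query evaluation algorithms of Marx~\cite{Marx} and of Abo Khamis, Ngo, and Suciu~\cite{ANS} do. We call the result an \emph{acyclic cover}. Every acyclic cover gives a system of linear equations that tests global consistency over every positive semiring. Is there a better way? A test might exploit an accident of the data, the arithmetic of a particular semiring, or the geometry of positive semidefinite matrices.

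For probability distributions, this is a question about the extension complexity of marginal polytopes. Lower bounds in terms of treewidth are known for particular families of polytopes~\cite{AFHMS,FMP}. Chan, Lee, Raghavendra, and Steurer~\cite{CLRS} and Lee, Raghavendra, and Steurer~\cite{LRS} showed how to turn lower bounds for local certificates into lower bounds for all linear and semidefinite programs; see also the recent work of Kothari and Lin~\cite{KL}. The semidefinite bound in~\cite{LRS} loses a constant factor in the exponent. On the database side, there are worst-case lower bounds for circuits that represent joins~\cite{FKZ,BV}. All these results exhibit hard inputs. They do not determine the best test for a given database.

We show that, on every fixed schema, acyclic covers are nearly optimal \emph{on every database}. Suppose that the schema has $n$ attributes and that a database $D$ prescribes the permitted supports. If global consistency over $D$ has a test of size $s$, given either by linear equations over some positive semiring or by a semidefinite program, then $D$ has an acyclic cover of size $O(s\log^{2n}s)$. The semidefinite program need not be exact. It suffices that each collection it accepts has a globally consistent part of weight $\eps$, for a fixed $\eps>0$. This is Theorem~\ref{thm:main}.

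In particular, up to polylogarithmic factors, the size of the smallest linear test does not depend on the semiring. It is the same for real polyhedra, for tropical polyhedra, and for equations between Boolean disjunctions. Moreover, on a fixed schema, a semidefinite relaxation with bounded integrality gap for non-negative costs can be replaced by an exact linear program of almost the same size. It also follows that the worst-case exponent of all these tests is the entropic width of the schema, so that only the acyclic schemas always have tests of nearly linear size.

We close this section with the three tools used in the proof, and their sources.

The first is a Vorob'ev theorem for sums of squares. Let $\Delta$ be a family of sets of attributes that is closed under subsets. Call a function local if it is a sum of functions each of which depends on one set in $\Delta$. We prove that every non-negative sum of functions on the hyperedges is a sum of squares of local functions if and only if $\Delta$ contains an acyclic extension of the schema. The counterpart for ordinary relations is the tree projection theorem~\cite{SS,GS}. For relaxations indexed by all sets of a given size, sufficiency of small treewidth is due to Wainwright and Jordan~\cite{WJ}, and necessity in the linear case to Carbonnel, Romero, and \v{Z}ivn\'y~\cite{CRZ}. The difficulty with squares is that a product of two local functions may involve all the attributes. We symmetrize a supposed certificate by the Herwig--Lascar theorem~\cite{HL}, much as Solecki~\cite{Sol} symmetrizes metric spaces, using labels for the pieces of the schema in the manner of Hubi\v{c}ka and Ne\v{s}et\v{r}il~\cite{HN}. We then prove an independence property that is modeled on Tsankov's work on unitary representations~\cite{Tsa}, and extrapolate the certificate to a point at which it is false.

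The second tool passes from sums of squares to arbitrary semidefinite programs with no loss in the exponent. It combines the pseudo-densities and low-degree matrix polynomials of~\cite{LRS} with the removal of tuples of large leverage, an idea from matrix sampling~\cite{CLMMPS}.

The third tool reduces a test over an arbitrary positive semiring to the real case or to the Boolean case. In the Boolean case, we use sunflowers, in the tradition of Razborov's lower bounds for monotone circuits~\cite{Raz}.

\section{Tests and Covers} \label{sec:defs}

In this section we define the two kinds of tests and the acyclic covers, and we show that covers yield tests.

\subsection{Valued Relations and Databases}

\paragraph{Tuples and $K$-Relations}
Each attribute has a domain, and different attributes have disjoint domains. An \emph{$X$-tuple} chooses one value for each attribute in $X$. We identify a tuple with its set of values, so $u\subseteq a$ means that $a$ extends $u$. The projection of $a$ on $Y$ is $a[Y]$.

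A \emph{positive semiring} is a commutative semiring $K$ with $0\neq1$ in which sums and products of non-zero elements are non-zero. It is a \emph{semifield} if its non-zero elements are invertible. A \emph{$K$-relation} over $X$ is a finitely supported map $P$ from $X$-tuples to $K$. Its \emph{marginal} $P[Y]$ sends a $Y$-tuple $t$ to the sum of the values $P(a)$ with $a\supseteq t$, and its \emph{total} is the sum of all its values. Following~\cite{AK20}, we write $P\equiv P'$ if $\alpha P=\beta P'$ for some non-zero $\alpha,\beta\in K$. A collection $P_1(X_1),\ldots,P_m(X_m)$ is \emph{globally consistent} if some $K$-relation $T$ satisfies $P_i\equiv T[X_i]$ for all $i$. If $K$ is a semifield and the $P_i$ have equal totals, then $T$ can be rescaled so that $P_i=T[X_i]$ for all $i$.

\paragraph{Hypergraphs}
A hypergraph is \emph{acyclic} if it has a join tree or, equivalently, if it is conformal and chordal~\cite{BFMY}.

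\begin{theorem}[\cite{AK20}] \label{thm:AK}
Let $K$ be a positive semiring. A hypergraph with hyperedges $X_1,\ldots,X_m$ is acyclic if and only if every collection of $K$-relations with $P_i[X_i\cap X_j]\equiv P_j[X_i\cap X_j]$ for all $i,j$ is globally consistent.
\end{theorem}

From now on, $H$ is a fixed hypergraph with hyperedges $X_1,\ldots,X_m$, whose union $V$ has $n\geq1$ elements. The constants hidden in $O(\cdot)$ depend only on $H$ and, where it appears, on $\eps$. Logarithms are to base $2$. An \emph{acyclic extension} of $H$ is an acyclic hypergraph on $V$ such that each $X_i$ is contained in one of its hyperedges. Equivalently, it is the set of non-empty bags of a tree decomposition of $H$.

\paragraph{Databases}
A \emph{database} $D$ over $H$ consists of non-empty finite relations $R_1(X_1),\ldots,R_m(X_m)$ whose join $J$ satisfies $J[X_i]=R_i$ for all $i$. The last condition only removes tuples that cannot occur in a globally consistent collection. A \emph{collection over $D$} is a collection of $K$-relations $P_i$ with supports contained in $R_i$. We view it as a vector indexed by the pairs $(i,t)$ with $t\in R_i$. For $a\in J$, the vector $\delta_a$ has value $1$ at the pairs $(i,a[X_i])$ and value $0$ elsewhere.

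\subsection{Linear Tests and Semidefinite Tests}

\paragraph{Linear Tests}
Consider a finite system of equations of the form $\sum_j\alpha_jy_j=\sum_j\beta_jy_j$ with coefficients in $K$. Among its unknowns are the \emph{inputs} $y_{i,t}$, for $t\in R_i$. The system is a \emph{linear test for $D$ over $K$} if the following two conditions hold:
\begin{enumerate} \itemsep=0pt
\item In every solution in $K$, the inputs form a globally consistent collection.
\item For every $K$-relation $T$ with support in $J$, there is a non-zero $\lambda\in K$ such that the marginals $\lambda T[X_1],\ldots,\lambda T[X_m]$ are the inputs of a solution.
\end{enumerate}
The \emph{size} of the test is the number of unknowns plus the number of non-zero coefficients. On an acyclic schema, the equations $P_i[X_i\cap X_j]=P_j[X_i\cap X_j]$ form a linear test.

\begin{lemma} \label{lem:fractions}
For every positive semiring $K$, there is a homomorphism from $K$ to a positive semifield $K^\circ$ such that a system is a linear test for $D$ over $K$ if and only if its image is one over $K^\circ$.
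\end{lemma}

\begin{proof}
Let $K^\circ$ consist of the fractions $\alpha/\beta$ with $\beta\neq0$, where $\alpha/\beta=\alpha'/\beta'$ if $\gamma\alpha\beta'=\gamma\alpha'\beta$ for some $\gamma\neq0$. This is a positive semifield, and $\alpha/1\neq0$ whenever $\alpha\neq0$. Solutions and witnesses of consistency over $K$ map to solutions and witnesses over $K^\circ$. Conversely, finitely many fractions have a common denominator, and finitely many equalities that hold between images in $K^\circ$ hold in $K$ after multiplication by one non-zero element. Hence solutions and witnesses over $K^\circ$ lift to $K$ up to non-zero factors. Such factors affect neither of the two conditions.
\end{proof}

\paragraph{Semidefinite Tests}
The globally consistent collections of probability distributions over $D$ form the polytope $\mathcal M(D)=\mathrm{conv}\{\delta_a:a\in J\}$. Let $0<\eps\leq1$. Let $\mathcal Q$ be the image, under an affine map, of the set of positive semidefinite $s\times s$ real matrices in some affine subspace. We call $\mathcal Q$ a \emph{semidefinite $\eps$-test for $D$ of size $s$} if
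\begin{enumerate} \itemsep=0pt
\item every point of $\mathcal Q$ is coordinatewise at least $\eps$ times some point of $\mathcal M(D)$, and
\item $\mathcal M(D)\subseteq\mathcal Q$.
\end{enumerate}
The test is \emph{exact} if $\mathcal Q=\mathcal M(D)$. For a collection of distributions, the first condition says that its non-contextual fraction~\cite{ABM} is at least $\eps$. By the separation theorem, the condition is also equivalent to the following: the minimum over $\mathcal Q$ of every linear function with non-negative coefficients is at least $\eps$ times its minimum over $\mathcal M(D)$. Linear programs correspond to diagonal matrices.

\subsection{Acyclic Covers}

An \emph{acyclic cover} of $D$ is a finite family of databases, each over some acyclic extension of $H$, such that the union of their joins is $J$. Its \emph{size} is the total number of tuples in their relations. We write $\ac(D)$ for the least size of an acyclic cover.

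\begin{example} \label{ex:covers}
Let $H$ be the $4$-cycle $A_1A_2,A_2A_3,A_3A_4,A_4A_1$. Let $J$ consist of two parts with no value in common. In the first, $A_1$ and $A_3$ are constant, while $A_2$ and $A_4$ range independently over $N$ values. In the second, the roles are exchanged. Every acyclic extension has a hyperedge that contains $A_1A_3$ or $A_2A_4$, so a cover by one database has size at least $N^2$. Using a different chord for each part gives a cover of size $O(N)$.

If every two attributes lie in a common hyperedge of $H$, as in the triangle, then every acyclic extension has $V$ as a hyperedge. In this case $\ac(D)=|J|$ for every $D$.
\end{example}

\begin{lemma} \label{lem:upper}
Every database $D$ has a linear test of size $O(\ac(D))$ over every positive semiring, and an exact semidefinite test of size $O(\ac(D))$ that uses only diagonal matrices.
\end{lemma}

\begin{proof}
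Let $D_1,\ldots,D_r$ be a smallest acyclic cover. For each $k$, introduce an unknown collection $(S_{k,Y})_Y$ over $D_k$, with the equations $S_{k,Y}[Y\cap Y']=S_{k,Y'}[Y\cap Y']$. Choose a hyperedge $Y(k,i)\supseteq X_i$ in the schema of $D_k$, and add the equations $P_i=\sum_kS_{k,Y(k,i)}[X_i]$, where the $P_i$ are the inputs. The size is $O(\ac(D))$.

By Lemma~\ref{lem:fractions}, we may assume that $K$ is a semifield. In a solution, the $S_{k,Y}$ are the marginals of some $T_k$, by Theorem~\ref{thm:AK}. Hence the $P_i$ are the marginals of $\sum_kT_k$. Conversely, every $T$ with support in $J$ is a sum $\sum_kT_k$ in which $T_k$ has support in the join of $D_k$, and the marginals of the $T_k$ give a solution. For the semidefinite test, take $K=\mathbb R^{\geq0}$, require $P_1$ to have total $1$, and put the unknowns on the diagonal.
\end{proof}

\paragraph{Complexes}
A \emph{complex} is a non-empty family $\Delta$ of subsets of $V$ that is closed under subsets. It is \emph{adequate} if it contains all the hyperedges of some acyclic extension of $H$. A \emph{$\Delta$-tuple} is a $Y$-tuple with $Y\in\Delta$. If $\Delta$ is inadequate, then $V\notin\Delta$. In this case, let $\tau_\Delta(D)$ be the least size of a set of tuples, none of them a $\Delta$-tuple, such that every $a\in J$ extends one of them. The next lemma allows us to treat one complex at a time.

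\begin{lemma} \label{lem:tau}
We have $\ac(D)=O(\max_\Delta\tau_\Delta(D))$, where $\Delta$ ranges over the inadequate complexes.
\end{lemma}

\begin{proof}
For each inadequate $\Delta$, choose a set that attains $\tau_\Delta(D)$. Let $U$ consist of all projections of all the chosen tuples, so $|U|=O(\max_\Delta\tau_\Delta(D))$. For $a\in J$, the family $\Delta_a=\{Y:a[Y]\in U\}$ is a complex. If it were inadequate, then $a$ would extend a member of $U$ that is not a $\Delta_a$-tuple, which is absurd. Thus $\Delta_a$ is adequate.

For each acyclic extension $H'$, let $J'$ be the set of all $a\in J$ such that $\Delta_a$ contains the hyperedges of $H'$. If $J'$ is non-empty, its projections form a database over $H'$ with at most $|U|$ tuples. The join of this database contains $J'$, and it is contained in $J$ because $H'$ extends $H$. These databases form an acyclic cover.
\end{proof}

\section{A Vorob'ev Theorem for Sums of Squares} \label{sec:sos}

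In this section there is no database, and the attributes range over non-empty finite domains of our choice. A real function of a $V$-tuple $z$ is \emph{$\Delta$-local} if it has the form $\sum_{Y\in\Delta}f_Y(z[Y])$. A \emph{frustrated weighting} is a function $w(z)=\sum_iw_i(z[X_i])$ such that the $w_i$ take non-negative rational values and $w(z)\geq1$ for all $z$.

\begin{theorem} \label{thm:sos}
Let $\Delta$ be a complex and let $0<\eps\leq1$. The following statements are equivalent:
\begin{enumerate} \itemsep=0pt
\item[(a)] $\Delta$ is adequate.
\item[(b)] Over all finite domains, every non-negative real function of the form $\sum_if_i(z[X_i])$ is a sum of squares of $\Delta$-local functions.
\item[(c)] Over all finite domains, and for every frustrated weighting $w$, the function $w-\eps$ is a sum of squares of $\Delta$-local functions.
\end{enumerate}
\end{theorem}

The substance of the theorem is that (c) implies (a). If $\Delta$ is inadequate, then its restriction to some connected component of $H$ is inadequate for that component. We can give one-element domains and zero weights to the other components, so we assume in this section that $H$ is connected. We also assume, in this section only, that the list $X_1,\ldots,X_m$ contains every hyperedge twice. This changes none of the three statements.

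\subsection{Cost Structures}

For $P\subseteq[m]$, the \emph{boundary} $\partial P$ is the set of attributes that belong both to some $X_i$ with $i\in P$ and to some $X_i$ with $i\notin P$. By our assumptions, $\partial\{i\}=X_i$, and $\partial P$ is empty only for $P=\emptyset$ and $P=[m]$. If $P$ and $Q$ are disjoint, then each of $\partial P$, $\partial Q$, $\partial(P\cup Q)$ is contained in the union of the other two.

A \emph{cost structure} $B$ has a finite, possibly empty, set of values for each attribute. For every $P\subseteq[m]$ and every $\partial P$-tuple $t$ of $B$, it has a rational \emph{label} $\ell_P(t)\in[0,1]$. For a longer tuple $z$, we write $\ell_P(z)$ for $\ell_P(z[\partial P])$. We require that $\ell_\emptyset=0$, that $\ell_{[m]}=1$, and that
\begin{equation} \label{eqn:subadd}
\ell_{P\cup Q}(t)\leq\ell_P(t)+\ell_Q(t)
\end{equation}
for all disjoint non-empty $P,Q$ and all $(\partial P\cup\partial Q)$-tuples $t$ of $B$. One should think of $\ell_P(t)$ as a lower bound on the weight of the hyperedges in $P$, given the boundary values $t$. Note that $\sum_i\ell_{\{i\}}(z)\geq1$ for every $V$-tuple $z$ of $B$.

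We say that $B$ has \emph{margin} $\delta$ if every inequality~\eqref{eqn:subadd} has slack at least $\delta$, and that $B$ is \emph{strict} if it has a positive margin. For rational $\delta\in(0,1)$, replacing each label $\ell_P$ with $P\neq\emptyset$ by $\delta+(1-\delta)\ell_P$ gives a cost structure with margin $\delta$. We call this \emph{smoothing}. Also, if values are replaced by several copies and each tuple inherits the labels of its original, then we get a cost structure with the same margin.

\begin{lemma} \label{lem:amalg}
If two cost structures $B_1$ and $B_2$ have the same labels on their common tuples, then some cost structure on the union of their values extends both. If all labels of $B_1$ and $B_2$ are multiples of $1/q$, then so are the new labels.
\end{lemma}

\begin{proof}
Let $t$ be a $\partial P$-tuple of the union. A \emph{split} of $(P,t)$ is a partition of $P$ into possibly empty parts $P_1,P_2$, together with a $(\partial P_1\cup\partial P_2)$-tuple $z\supseteq t$ such that $z[\partial P_k]$ lies in $B_k$ for $k=1,2$. Its cost is $\ell^{B_1}_{P_1}(z)+\ell^{B_2}_{P_2}(z)$. Let $\ell_P(t)$ be the minimum of $1$ and the costs of all splits.

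Suppose that $t$ lies in $B_1$. The split with $P_2=\emptyset$ has cost $\ell^{B_1}_P(t)$. In any split, all of $z$ lies in $B_1$, because $\partial P_2\subseteq\partial P\cup\partial P_1$. Hence its cost is $\ell^{B_1}_{P_1}(z)+\ell^{B_1}_{P_2}(z)\geq\ell^{B_1}_P(t)$. Thus the new labels extend those of $B_1$, and likewise those of $B_2$. In particular, $\ell_{[m]}=1$.

To check~\eqref{eqn:subadd}, we may assume that $\ell_P(t)$ and $\ell_Q(t)$ are the costs of splits $(P_1,P_2,z)$ and $(Q_1,Q_2,z')$. An attribute on which both $z$ and $z'$ are defined belongs to $\partial P\cap\partial Q$, where both agree with $t$. So $z\cup z'$ is a tuple. A projection of it gives a split of $P\cup Q$ with parts $P_1\cup Q_1$ and $P_2\cup Q_2$. By~\eqref{eqn:subadd} in $B_1$ and $B_2$, this split costs at most $\ell_P(t)+\ell_Q(t)$.
\end{proof}

We use the following form of the Herwig--Lascar theorem; see~\cite{HKN} for a combinatorial treatment. A structure is \emph{$\mathcal F$-free} if no member of $\mathcal F$ has a homomorphism to it.

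\begin{theorem}[Theorem 3.2 in~\cite{HL}] \label{thm:HL}
Let $\mathcal F$ be a finite set of finite structures in a finite relational language. Suppose that a finite structure $B$ is a substructure of an $\mathcal F$-free structure $M$, and that every isomorphism between substructures of $B$ extends to an automorphism of $M$. Then there is a finite $M$ with the same properties.
\end{theorem}

\begin{lemma} \label{lem:symm}
For every cost structure $B$, there are finite domains containing the values of $B$, a frustrated weighting $w$ on them, and a group $\Gamma$ of permutations of the values that preserves each domain and each $w_i$, such that $w_i=\ell_{\{i\}}$ on $B$ and every isomorphism between substructures of $B$ extends to a member of $\Gamma$.
\end{lemma}

\begin{proof}
A single value with all labels $\ell_P$, for $P\neq\emptyset$, equal to $1$ is a cost structure. So, by Lemma~\ref{lem:amalg}, we may assume that $B$ has a value for every attribute. Let $q$ be a common denominator of its labels. We describe the cost structures with this denominator in a finite relational language, with a unary symbol for each attribute and a symbol for each statement $\ell_P=r$ with $\partial P\neq\emptyset$. By Lemma~\ref{lem:amalg}, they form an amalgamation class. Its Fra\"{\i}ss\'e limit contains $B$ and is homogeneous.

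For every choice of labels $r_1,\ldots,r_m$ with $\sum_ir_i<1$, put in $\mathcal F$ the structure that consists of a $V$-tuple $z$ and the facts $\ell_{\{i\}}(z)=r_i$. The Fra\"{\i}ss\'e limit is $\mathcal F$-free. Let $M$ be the finite structure given by Theorem~\ref{thm:HL}, and let $\Gamma$ be its automorphism group. As domains, take disjoint copies of the unary relations of $M$. Let $w_i(t)$ be the least $r$ such that $M$ has the fact $\ell_{\{i\}}(t)=r$, or $1$ if there is none. Since $M$ is $\mathcal F$-free, $w$ is frustrated.
\end{proof}

\subsection{The Kernel of a Certificate}

Let $u$ and $u'$ be $\Delta$-tuples in a cost structure. The \emph{type} of the pair $(u,u')$ is the isomorphism class of the substructure on $u\cup u'$, with $u$ and $u'$ distinguished.

\begin{lemma} \label{lem:kernel}
If statement (c) of Theorem~\ref{thm:sos} holds, then there is a bounded real function $g(u,u')$, depending only on the type of $(u,u')$, with the following properties in every cost structure. The matrix $g$ on its $\Delta$-tuples is positive semidefinite, and each of its $V$-tuples $z$ satisfies
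\begin{equation} \label{eqn:kernel}
\sum_{Y,Y'\in\Delta}g(z[Y],z[Y'])=\sum_i\ell_{\{i\}}(z)-\eps.
\end{equation}
\end{lemma}

\begin{proof}
First fix a cost structure $B$, and take $w$ and $\Gamma$ from the proof of Lemma~\ref{lem:symm}. By (c), there is a vector $f$ of $\Delta$-local functions with $\|f\|^2=w-\eps\leq m$. Fix a $V$-tuple $o$ and, for a $Y$-tuple $u$, set
\[
f_Y(u)=\sum_{Z\subseteq Y}(-1)^{|Y\setminus Z|}f(u[Z]\cup o[V\setminus Z]).
\]
By M\"obius inversion, $f(z)=\sum_Yf_Y(z[Y])$. If $Y\notin\Delta$, then each summand of $f$ ignores some attribute of $Y$, so $f_Y=0$. Let $g(u,u')$ be the average of $\langle f_Y(\pi u),f_{Y'}(\pi u')\rangle$ over $\pi\in\Gamma$. On $B$, this function has the required properties, and $|g|\leq4^nm$.

This bound does not depend on $B$. By Lemma~\ref{lem:amalg}, any finitely many cost structures embed in a single one. The requirements are closed conditions on the functions from types to $[-4^nm,4^nm]$, so by compactness one function meets them all.
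\end{proof}

The next lemma says that, in strict structures, $g$ ignores the labels of the tuples that mix values of $u$ with values of $u'$.

\begin{lemma} \label{lem:indep}
For pairs in strict cost structures, $g(u,u')$ is determined by the attributes and labels within $u$, the attributes and labels within $u'$, and the attributes of $u\cap u'$.
\end{lemma}

\begin{proof}
We must compare two strict labelings $\alpha$ and $\beta$ of $u\cup u'$ that agree on the tuples contained in $u$ and on those contained in $u'$. Write $g_\alpha$ and $g_\beta$ for the two values of $g(u,u')$. The rational convex combinations of $\alpha$ and $\beta$ have a common margin $\delta>0$. By moving from $\alpha$ to $\beta$ in small steps, we may assume that their labels differ by at most $\delta/3$.

Let $k\geq2$ be a power of $2$. Let $(h_{ij})$ be the tensor product of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ with a Hadamard matrix of order $k/2$. Half of its entries are $1$, half are $-1$, and its operator norm is $\sqrt{2k}$. Take copies $u_1,\ldots,u_k$ of $u$ and $u'_1,\ldots,u'_k$ of $u'$ that share $u\cap u'$ and are otherwise disjoint. A tuple inherits its labels from $\beta$ if it is contained in some $u_i\cup u'_j$ with $h_{ij}=-1$, and from $\alpha$ otherwise. All labels are within $\delta/3$ of those inherited from $\alpha$, so this is a cost structure.

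A tuple that lies in $u_i\cup u'_j$ for two different pairs $(i,j)$ lies within a single copy, where $\alpha$ and $\beta$ agree. Hence $g(u_i,u'_j)$ is $g_\alpha$ if $h_{ij}=1$ and is $g_\beta$ if $h_{ij}=-1$. Since $g$ is the Gram matrix of vectors of bounded length,
\[
\frac{k^2}{2}\,|g_\alpha-g_\beta|=\Big|\sum_{i,j}h_{ij}\,g(u_i,u'_j)\Big|=O(k\sqrt{k}).
\]
Letting $k$ grow gives $g_\alpha=g_\beta$.
\end{proof}

\subsection{False Labels and the Proof of Theorem~\ref{thm:sos}}

Define the \emph{good} subsets of $[m]$ inductively. The empty set and the singletons are good. If $P$ and $Q$ are disjoint and good, and $\partial P\cup\partial Q\in\Delta$, then $P\cup Q$ is good. Let $\ell^\circ_P$ be $0$ if $P$ is good, and $1$ otherwise. For $Y\in\Delta$, let $F_Y$ consist of a single $Y$-tuple, with the label $\ell^\circ_P$ for each $P$ with $\partial P\subseteq Y$.

\begin{lemma} \label{lem:false}
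If $\Delta$ is inadequate, then every $F_Y$ is a cost structure.
\end{lemma}

\begin{proof}
The inequalities~\eqref{eqn:subadd} hold by the definition of a good set. It remains to show that $[m]$ is not good. Otherwise, its derivation is a binary tree with leaves $1,\ldots,m$. Give the inner node that forms $P\cup Q$ the bag $\partial P\cup\partial Q\in\Delta$. Each $X_i=\partial\{i\}$ is contained in the bag of the parent of $i$. An attribute belongs to the bag of a node if and only if that node lies on a path between two leaves whose hyperedges contain the attribute, and these nodes form a subtree. So the bags form a tree decomposition of $H$, and $\Delta$ is adequate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sos}]
That (a) implies (b) is the usual dynamic program. Distribute the $f_i$ over a join tree of an acyclic extension in $\Delta$. If a leaf $Y$ holds the function $f$, let $f'$ be the minimum of $f$ over the attributes of $Y$ that are not in its neighbor. Set aside $f-f'$, add $f'$ to the function of the neighbor, and delete the leaf. The sum of the remaining functions is still non-negative. In the end we have a sum of non-negative functions, each depending on one member of $\Delta$, and each is the square of its square root. It is clear that (b) implies (c).

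Now assume that (c) holds and that $\Delta$ is inadequate. Take $g$ from Lemma~\ref{lem:kernel}. Fix a rational $\delta>0$ with $m\delta<\eps$, to be used in all smoothings, and let $\ell^*$ be the smoothing of the vector $\ell^\circ$. For $Y,Y'\in\Delta$ and $Z\subseteq Y\cap Y'$, amalgamate $F_Y$ and $F_{Y'}$ over $F_Z$ and smooth. Let $\gamma(Y,Y',Z)$ be the value of $g$ on the resulting pair. By Lemma~\ref{lem:indep}, this is the value of $g$, in any strict structure, on any $Y$-tuple and $Y'$-tuple that have the labels $\ell^*$ and agree exactly on $Z$. We show that
\[
\Sigma=\sum_{Y,Y'\in\Delta}\gamma(Y,Y',Y\cap Y')
\]
is both negative and non-negative.
\medskip

\noindent\textit{Step 1: $\Sigma<0$.}
A \emph{profile} is a vector $\lambda=(\lambda_P)_P$ of labels that makes a single $V$-tuple $z$ a strict cost structure. Write $g_{YY'}(\lambda)=g(z[Y],z[Y'])$. By Lemma~\ref{lem:indep}, this depends only on the coordinates $\lambda_P$ with $\partial P\subseteq Y$ or $\partial P\subseteq Y'$. Extend $g_{YY'}$ arbitrarily to a function on all vectors that still depends only on these coordinates. By~\eqref{eqn:kernel}, the function
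\[
\varphi(\lambda)=\sum_{Y,Y'\in\Delta}g_{YY'}(\lambda)-\sum_i\lambda_{\{i\}}+\eps
\]
vanishes on profiles. The vector $\ell^*$ is not a profile, but we claim that $\varphi(\ell^*)=0$.

Amalgamate $F_Y$ and $F_{Y'}$ over $F_{Y\cap Y'}$, add one value for each missing attribute, and smooth. This gives a profile $\lambda^{YY'}$ with margin $\delta$ that agrees with $\ell^*$ on the coordinates on which $g_{YY'}$ depends. In particular, $g_{YY'}(\ell^*)=\gamma(Y,Y',Y\cap Y')$. List these profiles as $\lambda^1,\ldots,\lambda^r$, with a repetition if needed so that $r\geq2$. For a large integer $M$ and for $t\in\mathbb N^r$, set
\[
\lambda(t)=\ell^*+\frac1M\sum_{k=1}^rt_k(\lambda^k-\ell^*),\qquad |t|=\sum_{k=1}^rt_k.
\]
Each $g_{YY'}(\lambda(t))$ ignores one of the $t_k$, and the rest of $\varphi(\lambda(t))$ is affine in $t$. Therefore
\begin{equation} \label{eqn:cube}
\sum_{e\in\{0,1\}^r}(-1)^{|e|}\varphi(\lambda(t+e))=0\qquad\text{for all }t\in\mathbb N^r.
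\end{equation}
If $M-r<|t|\leq M$, then $\lambda(t)$ is a convex combination of $\ell^*,\lambda^1,\ldots,\lambda^r$ in which $\ell^*$ has weight less than $r/M$. Its slack in~\eqref{eqn:subadd} is at least $\delta(1-r/M)-r/M>0$. So $\lambda(t)$ is a profile, and $\varphi(\lambda(t))=0$. Equation~\eqref{eqn:cube} expresses the value at $t$ through values at points $t'$ with $|t|<|t'|\leq|t|+r$. By downward induction on $|t|$, we get $\varphi(\lambda(0))=0$. This proves the claim, and so $\Sigma=m\delta-\eps<0$.
\medskip

\noindent\textit{Step 2: $\Sigma\geq0$.}
Fix $S\in\Delta$ and replace each value of $F_S$ by two copies. This gives one $S$-tuple for each $e\in\{0,1\}^S$. For each $e$, each $Y\in\Delta$ with $Y\supseteq S$, and each $i\in[k]$, amalgamate a fresh copy $u_{e,Y,i}$ of $F_Y$ over the $S$-tuple given by $e$. Then smooth. Two of these tuples with different indices $(e,Y,i)$ and $(e',Y',i')$ agree exactly on the attributes of $S$ on which $e$ and $e'$ agree. Evaluate the quadratic form $g$ with the coefficient $(-1)^{|e|}/k$ on $u_{e,Y,i}$. The terms with equal indices contribute $O(1/k)$. Letting $k$ grow and dividing by $2^{|S|}$, we get
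\[
\sum_{\substack{Y,Y'\in\Delta:\\ S\subseteq Y\cap Y'}}\ \sum_{Z\subseteq S}(-1)^{|S\setminus Z|}\gamma(Y,Y',Z)\geq0.
\]
By M\"obius inversion, the sum of the left-hand sides over all $S\in\Delta$ is $\Sigma$. This contradicts Step~1.
\end{proof}

The same construction gives the counterexample for ordinary relations, which is known from the theory of tree projections~\cite{SS,GS}. We record it in the form that we need.

\begin{lemma} \label{lem:strategy}
If $\Delta$ is inadequate, then there are finite domains and a non-empty set $\mathcal S$ of $\Delta$-tuples such that:
\begin{enumerate} \itemsep=0pt
\item $\mathcal S$ is closed under projections.
\item If $Z\subseteq Y\in\Delta$, then every $Z$-tuple in $\mathcal S$ extends to a $Y$-tuple in $\mathcal S$.
\item No $V$-tuple $z$ has $z[X_i]\in\mathcal S$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:symm} to a cost structure $B$ that contains a copy of every $F_Y$. Let $\mathcal S$ consist of the images under $\Gamma$ of the $\Delta$-tuples of $B$ with labels $\ell^\circ$. Part~1 is clear. Part~2 holds because $\Gamma$ is transitive on the $Z$-tuples in $\mathcal S$. A tuple $z$ that violates Part~3 would have $w(z)=0$. If $H$ is not connected, we do this on one component, give one-element domains to the other attributes, and put a $\Delta$-tuple in $\mathcal S$ according to its projection on that component.
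\end{proof}

\section{Semidefinite Tests} \label{sec:sdp}

We return to a database $D$ with join $J$. Fix an inadequate complex $\Delta$ and $0<\eps\leq1$. By Theorem~\ref{thm:sos}, we can fix a frustrated weighting $w$ such that $w-\eps$ is not a sum of squares of $\Delta$-local functions. A \emph{coloring} $x$ maps each value that occurs in $D$ to a value of the same attribute in the domains of $w$. We write $x(a)$ for the image of a tuple $a$. If $x$ is uniformly random, then so is $x(a)$.

\begin{lemma} \label{lem:lift}
There is a constant $c$, depending only on $H$, $\Delta$, and $\eps$, with the following property. Suppose that $s\geq2$ and $\tau_\Delta(D)>c\,s\,(\log s)^n\log(2|J|)$. Let $(W_a)_{a\in J}$ be positive semidefinite $s\times s$ matrices, not all zero. Then there are a coloring $x$, real numbers $(\lambda_a)_{a\in J}$, and $\beta>0$ such that
\[
\sum_{a\in J}\lambda_aW_a\succeq\beta\sum_{a\in J}W_a
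\qquad\text{and}\qquad
\sum_{a\in J}\lambda_a\big(w(x(a))-\eps\big)<0.
\]
\end{lemma}

\begin{proof}
Write $G=w-\eps\geq0$. The sums of squares of $\Delta$-local functions form a closed cone, because this cone is generated by the compact set of those squares that have mean $1$. By separation, there is a function $\mu$ with $|\mu|\leq1$ such that, under the uniform distribution,
\begin{equation} \label{eqn:mu}
\E[\mu f^2]\geq0\ \text{ for all $\Delta$-local }f,\qquad\E[\mu G]=-\theta<0.
\end{equation}
Fix $\rho\in(0,1)$ with $7\rho\max G<\theta$. Choose a positive integer $k=O(\log s)$ and a number $\eta$ with
\begin{equation} \label{eqn:params}
\frac{2s}{\rho}\Big(\frac{1+\rho}{1+2\rho}\Big)^{2k}\leq\rho,\qquad\eta=\frac{\rho^2}{4(k+1)^n}.
\end{equation}
By restricting to its range, we may assume that $\sum_{a\in J}W_a$ is invertible.
\medskip

\noindent\textit{Step 1: Removing the heavy tuples.}
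For $A\subseteq J$, let
\[
S_A=\sum_{a\in A}W_a+\frac1{|J|}\sum_{a\in J}W_a.
\]
Start with $A=J$. As long as some tuple $u$ that is not a $\Delta$-tuple violates
\begin{equation} \label{eqn:light}
\sum_{a\in A:\,a\supseteq u}W_a\preceq\eta S_A,
\end{equation}
delete from $A$ all the extensions of $u$. After conjugation by $S_A^{-1/2}$, the deleted sum has its eigenvalues in $[0,1]$, and one of them exceeds $\eta$. So each step multiplies $\det S_A$ by at most $1-\eta$. Since $S_J=(|J|+1)S_\emptyset$, there are at most $s\ln(|J|+1)/\eta$ steps. For a suitable $c$, this is less than $\tau_\Delta(D)$, so the final set $A$ is non-empty. After a congruence, we may assume that $S_A=I$.
\medskip

\noindent\textit{Step 2: A trace inequality.}
For a uniformly random coloring $x$, let
\[
\Phi(x)=\sum_{a\in A}\mu(x(a))W_a,\qquad F(x)=(I-\Phi(x))^k,\qquad Z=\E\tr F^2.
\]
The eigenvalues of $\Phi$ lie in $[-1,1]$. Let $F=\sum_\alpha F_\alpha$ be the Hoeffding decomposition of $F$. Here $\alpha$ ranges over sets of values of $D$, and $F_\alpha$ depends only on the colors of the values in $\alpha$ and has mean zero in each of these colors. Only sets $\alpha$ with at most $k$ values of each attribute occur. For every $a$, the $F_\alpha$ are orthogonal with respect to the seminorm $\|F\|_a^2=\E\tr(F^{\mathsf T}W_aF)$. Also, $\sum_{a\in A}\|F\|_a^2\leq Z$.

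For $a\in A$, write $F=L_a+U_a$, where $L_a$ is the sum of those $F_\alpha$ for which $a\cap\alpha$ is a $\Delta$-tuple. Once the colors outside $a$ are fixed, each entry of $W_a^{1/2}L_a$ is a $\Delta$-local function of $x(a)$. By~\eqref{eqn:mu},
\begin{equation} \label{eqn:low}
\E\big[\mu(x(a))\tr(L_a^{\mathsf T}W_aL_a)\big]\geq0.
\end{equation}
Each $\alpha$ that occurs contains at most $(k+1)^n$ tuples. By~\eqref{eqn:light}, the sum of the $W_a$ over those $a\in A$ for which $a\cap\alpha$ is not a $\Delta$-tuple is therefore at most $(k+1)^n\eta I$. Hence
\begin{equation} \label{eqn:high}
\sum_{a\in A}\|U_a\|_a^2\leq(k+1)^n\eta\sum_\alpha\E\tr(F_\alpha^{\mathsf T}F_\alpha)=\frac{\rho^2}{4}Z.
\end{equation}
It follows that
\[
\E\tr(\Phi F^2)=\sum_{a\in A}\E\big[\mu(x(a))\tr(F^{\mathsf T}W_aF)\big]
\geq-\sum_{a\in A}\|U_a\|_a\,\|F+L_a\|_a\geq-\rho Z,
\]
where the first inequality follows from~\eqref{eqn:low} and $|\mu|\leq1$, and the second from $\|L_a\|_a\leq\|F\|_a$, the Cauchy--Schwarz inequality, and~\eqref{eqn:high}.
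\medskip

\noindent\textit{Step 3: Choosing the coloring.}
Step~2 says that $\E\sum_\nu(\nu+\rho)(1-\nu)^{2k}\geq0$, where $\nu$ ranges over the eigenvalues of $\Phi(x)$. Every eigenvalue contributes at most $2(1+\rho)^{2k}$, and one below $-2\rho$ contributes at most $-\rho(1+2\rho)^{2k}$. By~\eqref{eqn:params}, we have $\Phi(x)\succeq-2\rho I$ with probability at least $1-\rho$.

The function $\psi(x)=\sum_{a\in A}\mu(x(a))G(x(a))$ is at least $-|A|\max G$, and its mean is $-\theta|A|<-7\rho|A|\max G$. So some $x$ satisfies both $\Phi(x)\succeq-2\rho I$ and $\psi(x)<-6\rho|A|\max G$. For this $x$, let $\lambda_a=\mu(x(a))+3\rho+3\rho/|J|$ if $a\in A$, and $\lambda_a=3\rho/|J|$ otherwise. Then
\[
\sum_a\lambda_aW_a=\Phi(x)+3\rho I\succeq\rho I\succeq\frac{\rho}{|J|}\sum_aW_a,
\]
and $\sum_a\lambda_aG(x(a))\leq\psi(x)+3\rho(|A|+1)\max G<0$.
\end{proof}

\begin{lemma} \label{lem:sdp}
If $D$ has a semidefinite $\eps$-test of size $s\geq2$, then $\tau_\Delta(D)=O(s\log^{n+1}s)$ for every inadequate $\Delta$.
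\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the test. Points $\delta_a$ with pairwise different values of one attribute are affinely independent, and $\mathcal Q$ has dimension at most $s^2$. Hence $|J|\leq(s^2+1)^n$.

For each $a\in J$, choose a feasible matrix $W_a$ that is mapped to $\delta_a$. If the bound fails, then Lemma~\ref{lem:lift} applies to the matrices $W_a\oplus1$ of order $s+1$. The last diagonal entry shows that $\sum_a\lambda_a>0$, so we may assume that $\sum_a\lambda_a=1$. Then $\sum_a\lambda_aW_a$ is feasible, and $\sum_a\lambda_a\delta_a$ belongs to $\mathcal Q$. Consider the linear function with the non-negative coefficient $w_i(x(t))$ at $(i,t)$. Its value at this point is $\sum_a\lambda_aw(x(a))<\eps$. But it is at least $1$ on $\mathcal M(D)$, and hence at least $\eps$ on $\mathcal Q$, a contradiction.
\end{proof}

The assumption that a fixed positive fraction is consistent cannot be weakened to the assumption that the supports have a non-empty join.

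\begin{example} \label{ex:zero}
Let $H$ be the triangle and let $D$ consist of the full relations on domains of size $d$, so $\ac(D)=d^3$. For a signed measure $\nu$ of total $1$ on the triples, form the matrix whose rows and columns are the tuples with at most two attributes, and whose $(u,u')$ entry is the measure of the triples that extend both $u$ and $u'$. Accept the marginals of $\nu$ if this matrix, which has order $O(d^2)$, is positive semidefinite. All points of $\mathcal M(D)$ are accepted. If a pair has marginal zero, then its row vanishes, so $\nu$ vanishes on its extensions. Hence the supports of every accepted collection have a non-empty join.
\end{example}

\section{Linear Tests over Positive Semirings} \label{sec:linear}

In this section we prove the following counterpart of Lemma~\ref{lem:sdp}.

\begin{lemma} \label{lem:linear}
If $D$ has a linear test of size $s\geq2$ over a positive semiring $K$, then $\tau_\Delta(D)=O(s\log^{2n}s)$ for every inadequate $\Delta$. The constant does not depend on $K$.
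\end{lemma}

\paragraph{A Normal Form}
By Lemma~\ref{lem:fractions}, we may assume that $K$ is a semifield. Add an unknown $y_0$ and equations stating that each input relation has total $y_0$. Then the inputs of every solution are the marginals of a $K$-relation with support in $J$ and total $y_0$. For each $a\in J$, fix a solution $y^a$ with inputs $\delta_a$, so $y^a_0=1$. The sum $\sigma=\sum_ay^a$ is also a solution.

If $\sigma_j=0$, then all $y^a_j$ are zero, and we replace $y_j$ by zero. After this, an equation with an empty side has two empty sides, and we drop it. Next, introduce unknowns for the terms and the partial sums, so that every equation has one of the forms
\[
y_j=\alpha y_k\quad(\alpha\neq0),\qquad y_j=y_k+y_l.
\]
All $\sigma_j$ are now non-zero. The size has grown by a constant factor, and we still call it $s$. Since the inputs are counted in the size, $|J|\leq s^n$. We assume that the bound of Lemma~\ref{lem:linear} fails, and we distinguish two cases.

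\subsection{Semifields in Which $1+1\neq1$}

Since $1+\cdots+1$ is invertible, polynomials with non-negative rational coefficients can be evaluated in $K$. Let $\Omega$ be the set of real arrays $\xi=(\xi^a_j)$ with $\xi^a_j\geq0$ and $\sum_a\xi^a_j=1$ for every $j$. This is a product of simplices. The array $\omega$ with $\omega^a_j=y^a_j/\sigma_j$ satisfies the same equations in $K$.

\begin{lemma} \label{lem:transfer}
Let $f$ and $f'$ be polynomials with non-negative rational coefficients such that $f<f'$ on $\Omega$. Then $f'(\omega)=f(\omega)+\kappa+\zeta$ for some rational $\kappa>0$ and some $\zeta\in K$.
\end{lemma}

\begin{proof}
Handelman's theorem~\cite{Han} states that a polynomial that is strictly positive on a polytope agrees there with a non-negative combination of products of the affine functions that define the polytope. Choose a rational $\kappa>0$ such that $f'-f-\kappa$ is positive on $\Omega$. Then $f'=f+\kappa+h$ on $\Omega$, where $h$ has non-negative coefficients. These coefficients solve a rational linear system, so they can be chosen rational. Multiply the monomials on both sides by powers of the sums $\sum_a\xi^a_j$ until, for each $j$, they all have the same degree in the variables $\xi^a_j$. This changes no value on $\Omega$ or at $\omega$, and it turns the two sides into the same polynomial.
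\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear} when $1+1\neq1$]
We use Lemma~\ref{lem:lift} with $\eps=1$, and write $G_{x,a}=w(x(a))-1\geq0$. For every $\xi\in\Omega$, there are real numbers $\lambda_{x,a}$, indexed by all colorings $x$ and all $a\in J$, such that
\begin{equation} \label{eqn:selection}
\sum_a\lambda_{x,a}\xi^a_j>0\ \text{ for all $x$ and $j$},\qquad\sum_{x,a}\lambda_{x,a}G_{x,a}<0.
\end{equation}
Indeed, apply Lemma~\ref{lem:lift} to the diagonal matrices $W_a=\mathrm{diag}(\xi^a_j)_j$. This provides the numbers for one coloring, and we use small positive numbers for the others. The inequalities~\eqref{eqn:selection} are strict, and they are linear in $\lambda$. By a partition of unity on $\Omega$, we can make $\lambda$ a continuous function of $\xi$. By the Weierstrass approximation theorem, we can then take $\lambda_{x,a}=p_{x,a}-q_{x,a}$, where $p_{x,a}$ and $q_{x,a}$ are polynomials in $\xi$ with non-negative rational coefficients.

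Fix $x$, and consider the solutions $y^+=\sum_ap_{x,a}(\omega)y^a$ and $y^-=\sum_aq_{x,a}(\omega)y^a$. By compactness, there is a positive integer $r$ such that $(1+1/r)\sum_aq_{x,a}\xi^a_j<\sum_ap_{x,a}\xi^a_j$ on $\Omega$ for all $j$. Applying Lemma~\ref{lem:transfer} and multiplying by $\sigma_j$, we find vectors $y$ and $y'$ over $K$ with
\[
y^+=y^-+y,\qquad y=y^-/r+y'.
\]

We claim that $y$ is a solution, although addition in $K$ need not be cancellative. Let $L=L'$ be one of the equations. Put $\alpha=L(y)$, $\beta=L'(y)$, and $\gamma=L(y^-)/r=L'(y^-)/r$. Since $y^+$ is a solution, $\alpha+r\gamma=\beta+r\gamma$. Using this $r$ times gives $r\alpha+r\gamma=r\beta+r\gamma$, so $\alpha+\gamma=\beta+\gamma$. Adding $L(y')$ to both sides gives $2\alpha=\beta+\alpha$, while adding $L'(y')$ gives $\alpha+\beta=2\beta$. Hence $\alpha=\beta$, as claimed.

Thus the inputs of $y$ are the marginals of some $T$ with total $y_0$. The linear form $\Lambda(y)=\sum_{i,t}w_i(x(t))y_{i,t}$ then satisfies $\Lambda(y)=y_0+\zeta_x$, where $\zeta_x=\sum_aT(a)G_{x,a}$. Since $y^-_0+y_0=y^+_0$, the equality $\Lambda(y^+)=\Lambda(y^-)+\Lambda(y)$ reads
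\[
\sum_ap_{x,a}(\omega)(G_{x,a}+1)=\sum_a\big(q_{x,a}(\omega)G_{x,a}+p_{x,a}(\omega)\big)+\zeta_x.
\]
Summing over $x$ gives $f(\omega)=f'(\omega)+\sum_x\zeta_x$, where $f=\sum_{x,a}p_{x,a}(G_{x,a}+1)$ and $f'=\sum_{x,a}(q_{x,a}G_{x,a}+p_{x,a})$. By~\eqref{eqn:selection}, we have $f<f'$ on $\Omega$. So Lemma~\ref{lem:transfer} gives $f(\omega)=f(\omega)+\kappa+\zeta$ for some rational $\kappa>0$ and some $\zeta\in K$.

Let $M$ be an integer larger than $f$ on $\Omega$. By Lemma~\ref{lem:transfer}, $f(\omega)$ is a summand of $M$, so $M=M+\kappa+\zeta$. Iterating this and dividing by $M$, we get $1=1+1+\zeta'$ for some $\zeta'$. The non-zero element $e=1+\zeta'$ then satisfies $e+e=e$. Hence $1+1=1$, a contradiction.
\end{proof}

\subsection{Semifields in Which $1+1=1$}

We begin with Boolean equations.

\begin{lemma} \label{lem:boolean}
Let $\Delta$ be inadequate. Consider a system of at most $s$ equations of the forms $b_j=b_k$ and $b_j=b_k\vee b_l$ in at most $s$ Boolean unknowns, where $s\geq2$. Suppose that, for every $a\in J$, it has a solution $b^a$ with inputs $\delta_a$ and $b^a_0=1$. Then either $\tau_\Delta(D)=O(s\log^{2n}s)$, or there is a solution with $b_0=1$ whose input relations have an empty join.
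\end{lemma}

\begin{proof}
Take $\mathcal S$ from Lemma~\ref{lem:strategy}, and let $1/\gamma$ be the number of $V$-tuples over its domains. Choose an integer $p=O(\log s)$ with $p\geq2$ and $6s(pn)^n(1-\gamma)^p<\gamma$.

We maintain a set $A\subseteq J$ and, for each $j$, a partition of $A_j=\{a\in A:b^a_j=1\}$ into classes. Each class has a \emph{core}, which is a tuple that all its members extend. At first $A=J$, and each $A_j$ is one class with the empty core. We apply the following rules for as long as possible, giving priority to the first.
\begin{enumerate} \itemsep=0pt
\item Suppose that $j=k$ or that $b_j$ and $b_k$ occur in a common equation. Suppose also that a class of $j$ with core $u$ meets a class of $k$ with core $u'$, and that $u\cup u'$ is not a $\Delta$-tuple. Then delete from $A$ all the extensions of $u\cup u'$.
\item Suppose that a non-empty class with core $u$ does not contain $p$ tuples whose pairwise intersections equal $u$. Take a maximal family of such tuples. Since the first rule does not apply, $u$ is a $\Delta$-tuple and so omits some attribute. Hence every member of the class shares a value outside $u$ with a member of the family. Split the class accordingly into at most $pn$ classes, whose cores extend $u$ by one value.
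\end{enumerate}
Each $j$ has at most $2(pn)^n$ classes during the whole process. The first rule is applied at most once to each pair of classes, and thus $O(s(pn)^{2n})$ times. If $A$ becomes empty, we obtain the bound on $\tau_\Delta(D)$. Assume that it does not.

Let $x$ be a uniformly random coloring with colors in the domains of $\mathcal S$. Call a non-empty class \emph{live} if its core $u$ has $x(u)\in\mathcal S$. Set $b_j=1$ if and only if $j$ has a live class.

Each equation is a conjunction of at most three implications $b_j\to b_k\vee b_l$, where $k=l$ is allowed. Fix such an implication and a non-empty class of $j$ with core $u$. The class contains tuples $a_1,\ldots,a_p$ whose pairwise intersections equal $u$. Each $a_i$ belongs to a class of $k$ or of $l$, say with core $u_i$, and $u\cup u_i$ is a $\Delta$-tuple. Condition on any value of $x(u)$ in $\mathcal S$. The events $x(u\cup u_i)\in\mathcal S$ are then independent. By Lemma~\ref{lem:strategy}, each has probability at least $\gamma$, and each implies $b_k\vee b_l$. So the probability that the class is live and the implication fails is at most $(1-\gamma)^p$. By the choice of $p$, the probability that some equation fails is less than $\gamma$.

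Since $A_0=A$ is non-empty, $b_0=1$ holds with probability at least $\gamma$. Hence some $x$ gives a solution with $b_0=1$. Suppose that an input $b_{i,t}$ equals $1$. All the members of its live class extend $t$, and two of them meet exactly in the core. So the core extends $t$, and $x(t)\in\mathcal S$. By Part~3 of Lemma~\ref{lem:strategy}, the input relations have an empty join.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear} when $1+1=1$]
If $K=\{0,1\}$, then Lemma~\ref{lem:boolean} gives a solution whose input relations are non-empty and have an empty join, a contradiction.

Otherwise, the non-zero elements of $K$ form a non-trivial abelian lattice-ordered group, in which $+$ is the supremum and $\alpha\wedge\beta=\alpha\beta/(\alpha+\beta)$ is the infimum. Every abelian lattice-ordered group embeds in a product of totally ordered groups~\cite{Cli}. We may thus compute coordinate by coordinate, with $+$ as the maximum and $0$ as a bottom element.

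Choose $g\geq1$ with $g\neq1$, for instance $g=\alpha+1/\alpha$ with $\alpha\notin\{0,1\}$. For each equation $y_j=y_k+y_l$, consider the two ratios $\sigma_j/\sigma_k$ and $\sigma_j/\sigma_l$, which are at least $1$. Go through all these ratios $h$, and replace $g$ by $g\wedge h$ whenever $g\wedge h\neq1$. At the end we still have $g\geq1$ and $g\neq1$, and each ratio satisfies either $g\wedge h=1$ or $g\leq h$. In the first case, call the summand \emph{tight}. In every coordinate where $g>1$, a tight summand $y_k$ has $\sigma_k=\sigma_j$, and any other has $g\sigma_k\leq\sigma_j$. In particular, every sum has a tight summand.

Form a Boolean system as follows. Replace $y_j=\alpha y_k$ by $b_j=b_k$, and replace $y_j=y_k+y_l$ by the equation stating that $b_j$ is the disjunction of the tight summands. Fix a coordinate where $g>1$, and let $b^a_j=1$ if and only if $y^a_j=\sigma_j$ in that coordinate. Since $y^a\leq\sigma$, each $b^a$ solves the Boolean system. Since $\sigma$ equals $1$ at $y_0$ and at the inputs, $b^a$ has inputs $\delta_a$ and $b^a_0=1$. By Lemma~\ref{lem:boolean}, there is a Boolean solution $b$ with $b_0=1$ whose input relations have an empty join.

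Set $y_j=\sigma_jg^{b_j}$. This is a solution of the test. Indeed, in a coordinate where $g=1$ it equals $\sigma$. In a coordinate where $g>1$, the tight summands of a sum have maximum $\sigma_jg^{b_j}$, and the others are at most $\sigma_j$. So the inputs of $y$ are the marginals of some $T$ with total $y_0=g$. Every $a\in J$ has a projection at which $b$ is $0$ and $y$ is $1$, so $T(a)\leq1$. Hence the total of $T$ is at most $1$, which contradicts $g\neq1$.
\end{proof}

\section{The Size of the Smallest Test}

Lemma~\ref{lem:upper} gives the first part of our main result. Lemmas~\ref{lem:tau}, \ref{lem:sdp}, and~\ref{lem:linear} give the second.

\begin{theorem} \label{thm:main}
For every hypergraph $H$ with $n$ vertices and every $0<\eps\leq1$, there is a constant $c$ such that the following statements hold for every database $D$ over $H$ and every positive semiring $K$:
\begin{enumerate} \itemsep=0pt
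\item $D$ has a linear test over $K$ and an exact semidefinite test, each of size at most $c\cdot\ac(D)$.
\item If $D$ has a linear test over $K$ or a semidefinite $\eps$-test of size $s\geq2$, then $\ac(D)\leq c\,s\log^{2n}s$.
\end{enumerate}
\end{theorem}

For instance, on the triangle no such test is much smaller than the list of all the tuples in the join, whatever the database is (Example~\ref{ex:covers}).

\paragraph{Entropic Width}
For a finitely supported probability distribution $T$ over $V$, let $h_T(Y)$ be the entropy of $T[Y]$. The \emph{entropic width} of $H$, an entropic version of submodular width (see~\cite{ANS,FKZ}), is
\[
\ew(H)=\sup_T\ \min_{H'}\ \max_{Y\in H'}\ \frac{h_T(Y)}{\max_ih_T(X_i)}.
\]
Here $T$ ranges over the distributions that are not point masses, over any domains, and $H'$ ranges over the acyclic extensions of $H$. The estimates of $\ac(D)$ in the next proof use standard arguments from that literature.

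\begin{corollary} \label{cor:exponent}
Fix $H$, a positive semiring $K$, and $0<\eps\leq1$. Over the databases with at most $N$ tuples in each relation, the worst-case size of a smallest linear test over $K$ is $N^{\ew(H)+o(1)}$. The same holds for semidefinite $\eps$-tests.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to prove this for $\ac(D)$. For the upper bound, let $A\subseteq J$ be the set of tuples that are not yet covered. Classify each $a\in A$ by the integers $k_Y=\lfloor\log|\{b\in A:b[Y]=a[Y]\}|\rfloor$, for $Y\subseteq V$. There are at most $L=(\log N)^{O(1)}$ classes. Let $A'$ be the largest, and let $T$ be uniform on it. Then $|A'[Y]|\leq|A|/2^{k_Y}$, and every probability in $T[Y]$ is at most $2^{k_Y+1}/|A'|$. Hence $|A'[Y]|\leq2L\cdot2^{h_T(Y)}$. Since $h_T(X_i)\leq\log N$, there is an acyclic extension on whose hyperedges the projections of $A'$ have at most $2LN^{\ew(H)}$ tuples each. Add this database to the cover. After $O(L\log N)$ rounds, all of $J$ is covered.

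For the lower bound, take a distribution $T$ with rational probabilities that nearly attains the supremum, and let $h=\min_{H'}\max_{Y\in H'}h_T(Y)$. Let $k$ be the largest multiple of a fixed common denominator of these probabilities with $k\max_ih_T(X_i)\leq\log N$. Let $A$ be the set of sequences of $k$ tuples with empirical distribution $T$, each viewed as one $V$-tuple. The projection $A[Y]$ has between $2^{kh_T(Y)}/k^{O(1)}$ and $2^{kh_T(Y)}$ tuples, where the constant depends on $T$, and they all have equally many extensions in $A$. Consider an acyclic cover of the database with relations $A[X_i]$. Every $a\in A$ extends a $Y$-tuple of the cover with $h_T(Y)\geq h$, and such a tuple accounts for at most a $k^{O(1)}2^{-kh}$ fraction of $A$. So the cover has size at least $2^{kh}/k^{O(1)}$.
\end{proof}

Finally, we return to Theorem~\ref{thm:AK}. On a cyclic schema, the pairwise test cannot be replaced by any linear or semidefinite test of comparable size.

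\begin{corollary}
Let $H$ be a hypergraph, let $K$ be a positive semiring, and let $0<\eps\leq1$. The following statements are equivalent:
\begin{enumerate} \itemsep=0pt
\item[(a)] $H$ is acyclic.
\item[(b)] The databases over $H$ with $N$ tuples have linear tests over $K$ of size at most $N^{1+o(1)}$.
\item[(c)] The databases over $H$ with $N$ tuples have semidefinite $\eps$-tests of size at most $N^{1+o(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $H$ is acyclic, then every database is its own acyclic cover. Otherwise, the primal graph of $H$ has a chordless cycle $W$ of length at least four, or a clique $W$ that lies in no hyperedge. In both cases, every acyclic extension has a hyperedge with more vertices of $W$ than any $X_i$ has. Independent fair bits on $W$, with constants elsewhere, show that $\ew(H)>1$. Now apply Corollary~\ref{cor:exponent}.
\end{proof}

\section{Concluding Remarks}

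We end with the limits of these results and some questions that they raise.

\begin{itemize}
\item The schema is fixed throughout. The constant in Theorem~\ref{thm:main} comes from Theorem~\ref{thm:HL} and a compactness argument, and we have no useful bound on it. How large must the domains in Theorem~\ref{thm:sos} be? An explicit counterexample, in the spirit of the generalized Tseitin construction of~\cite{AK20}, could give bounds for growing schemas.

\item We do not know whether the logarithmic factors in Theorem~\ref{thm:main} are needed for semidefinite tests.

\item Example~\ref{ex:zero} shows that semidefinite programs can be polynomially smaller than acyclic covers if they only have to guarantee a non-empty join. It would be interesting to find the combinatorial quantity that governs their size on every database.

\item Our lower bounds concern the size of tests, and not the running time of arbitrary algorithms. A natural next class consists of the tests that may also multiply unknowns, as the join of two $K$-relations in~\cite{AK20} does.
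\end{itemize}

\end{document}
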